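# How many curves does it take to learn a forecast? The minimax regret for sub-Gaussian functional data with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the next $H$ measurements of a curve can be forecast from its past and the past of $p$ covariates, after training on $n$ independent realizations. The data are centered and sub-Gaussian with nonsingular covariance, and are observed on a common grid of at least $5H+4n/(p+1)$ points. No basis, smoothness, stationarity or bound on the conditioning is assumed. The regret is the share of the squared error that the best linear forecast would avoid, averaged over forecast origins. Suppose that the $k$-th canonical correlation between past and future never exceeds $\rho_k$, where $1>\rho_1\ge\rho_2\ge\cdots$, and put $\iota_k=-\log(1-\rho_k^2)$. We prove that, up to factors depending only on the sub-Gaussian constant, the minimax regret is the smaller of $1$ and
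$$\min_{K\ge0}\Big\{\iota_{K+1}+\frac{(p+1)H}{n}\sum_{k\le K}(1+\iota_k)\Big\}.$$
The length of the past does not appear. One polynomial-time forecaster, which does not know $(\rho_k)$, attains this rate whenever $\iota_1\ge(p+1)H/n$. Otherwise the zero forecast does.

**Keywords:** Functional Data Analysis, Forecasting, Minimax Rate, Canonical Correlation, Quasiseparable Matrix.

## 1 Introduction

A basic task in functional data analysis (FDA) is to continue a partially observed curve. We are given $n$ independent realizations of
$$Z(t)=\big(Y(t),X_1(t),\dots,X_p(t)\big),\tag{1}$$
a new realization is observed up to time $T$, and $Y$ must be forecast up to time $T+H$. Sezgin, Jacques, Mokrani and Allio introduced the FunCast model for this problem. It writes the future of $Y$ with $K$ known functions and regresses their coefficients on $q$ known features of the past. They obtain an in-sample error of order $K^3p^2qTH\sigma^2/(nm_2)$, where $m_2$ is the number of future measurements, assuming exact bases, white residuals of variance $\sigma^2$ and a well-conditioned design. Their bound suggests that longer curves need more realizations, and their experiments suggest that covariates can be costly. The underlying question is what a long past, a long horizon and additional covariates really cost when the bases are unknown.

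Without covariates, Goldberg et al. (2014) treat curves in a known finite-dimensional space, and Kraus (2015) and Kneip and Liebl (2020) give consistent reconstructions under regularity conditions. Mas and Roche (2026) study minimax prediction for functional autoregressions, and Naepels and Panaretos (2026) replace smoothness by the Markov property. In multivariate statistics, sharp rates are known when the regression on the past is sparse or decays with the lag (Verzelen 2010; Liu and Ren 2020). Low-rank off-diagonal structure has been used for covariance estimation (Armstrong et al. 2026) and matrix approximation (Amsel et al. 2025). Sharan et al. (2018) show that a window of length $\ell$ loses on average $I/\ell$, where $I$ is the mutual information between past and future. Balanced against a fitting cost $\ell/n$, this gives only $n^{-1/2}$. We know of no published result that determines the minimax cost of forecasting a general nonstationary process.

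In this work, we determine this cost, averaged over origins, for long sub-Gaussian curves on a common grid and for every bound on the canonical correlations between past and future. The process may have infinite order, and its conditional mean need not be linear. The upper and lower bounds match in $n$, $p$ and $H$, with no logarithmic gap. The main tool is a deterministic inequality for triangular matrices, a time-varying analogue of an inequality of Pekarskii (1985) for rational functions.

Section 2 introduces the setting, and Section 3 constructs the forecaster. Section 4 states and proves the minimax theorem. Section 5 discusses hyperparameters, Section 6 treats noisy signals of finite order, and Section 7 concludes.

## 2 Hypotheses of the functional model

### 2.1 Model definition

The curves (1) are recorded at $t\in[1:m]$, measurement noise included. Time is counted in grid points, so $T$ and $H$ correspond to the numbers $m_1$ and $m_2$ of FunCast. The vector $Z$ of all measurements is centered and has a nonsingular covariance. We set
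$$b=(p+1)H,\qquad \nu=n/b .$$
Thus $b$ is the number of values recorded during one horizon.

### 2.2 Dependence between past and future

Let $\rho_1(T)\ge\rho_2(T)\ge\cdots$ be the canonical correlations between $(Z(t))_{t\le T}$ and $(Z(t))_{t>T}$, completed by zeros (Akaike 1975). Both vectors include the covariates.

If $\rho_{K+1}(T)=0$, the best linear forecast is a combination of $K$ functions whose coefficients are linear in the past. This is the form of FunCast, with bases that are unknown and may change with $T$. In general, $\rho_{K+1}(T)$ measures the distance to such a model.

## 3 Model optimization

### 3.1 Risk functions

A forecaster maps the training sample and a new realization observed up to $T$ to values $\hat Y_T(1),\dots,\hat Y_T(H)$. Its risk is
$$\mathcal R_T=E\Big[\sum_{h=1}^H\big(Y(T+h)-\hat Y_T(h)\big)^2\ \Big|\ \text{training sample}\Big].$$
Let $\mathcal R_T^*$ be the risk of the best linear forecast based on the entire past and the true covariance. The *regret* is
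$$\operatorname{Reg}=\frac1{m-H}\sum_{T=1}^{m-H}E\Big[1-\frac{\mathcal R_T^*}{\mathcal R_T}\Big].$$

### 3.2 Triangular arrays

The Frobenius, operator and nuclear norms are denoted by $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_1$. An *array* is a block matrix $A=(A_{ij})_{0\le i,j<M}$, with blocks of any sizes, such that $A_{ij}=0$ for $j\ge i$. Block indices are called *cells*, and $A_i$ is the $i$-th block row. For $1\le s<M$, define
$$A^{[s]}=(A_{ij})_{i\ge s,\ j<s},\qquad \operatorname{mem}(A)=\sum_s\operatorname{rank}A^{[s]}.$$
This *memory* is subadditive. It is the total state dimension of a recursive filter computing $A$ (Dewilde and van der Veen 1998).

We use the tiling of the fast multipole method (Greengard and Rokhlin 1987). The *level* of a pair $i>j$ is the least $a\ge0$ such that
$$\lfloor i/2^{a+1}\rfloor-\lfloor j/2^{a+1}\rfloor\le1 .$$
It is nondecreasing in $i$. The pairs of level $a$ form disjoint *tiles* $Q=J'\times J$, where $J$ and $J'$ are dyadic intervals of length $\ell(Q)=2^a$, truncated at $M$, whose positions differ by one, two or three. Hence the level-$a$ part $X^a$ of a block matrix $X$ has operator norm at most three times the largest operator norm of its tiles. There are at most $12M$ tiles.

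An array $G$ is *$\tau$-small* if $\|G_Q\|_{op}\le\tau\sqrt{\ell(Q)}$ for every tile $Q$.

**Theorem 1** *There is an absolute constant $C$ such that, for every array $A$ and every $\tau$-small array $G$,*
$$|\langle G,A\rangle|\le C\tau\sqrt{\operatorname{mem}(A)}\,\|A\|.$$

A bound taken tile by tile would lose a factor $\sqrt{\log M}$. The last step of the proof adapts Peller's description of nuclear Hankel operators (Peller 2003, Chapter 6).

*Proof of Theorem 1.* View $\mathcal K_s=\ker A^{[s]}$ as a space of vectors supported on the cells $j<s$. Put $\mathcal K_0=\{0\}$ and let $\mathcal K_M$ be the whole space. These spaces increase with $s$. Let $V$ be an orthogonal matrix whose block row $V_l$ is an orthonormal basis of $\mathcal K_{l+1}\ominus\mathcal K_l$. Then $V^{[s]}$ is a contraction with kernel $\mathcal K_s$, so
$$\sum_s\|V^{[s]}\|_1\le\operatorname{mem}(A).\tag{2}$$

We have $A_iV_l^\top=0$ for $l<i$. Thus $\langle G,A\rangle=\langle GV^\top,AV^\top\rangle$ involves only the blocks
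$$(GV^\top)_{il}=\sum_{j<i}G_{ij}V_{lj}^\top,\qquad i\le l.$$
In this sum, the level of $(i,j)$ is at most that of $(l,j)$. These blocks therefore agree with those of $\sum_aF_a$, where $F_a=(G^0+\dots+G^a)(V^a)^\top$. Consequently $|\langle G,A\rangle|\le\|A\|\,\|\sum_aF_a\|$.

Since $\|G^0+\dots+G^a\|_{op}\le11\tau2^{a/2}$ and $\|V^a\|_{op}\le3$,
$$\Big\|\sum_aF_a\Big\|^2\le2\sum_{a'\le a}\|F_{a'}\|_{op}\|F_a\|_1\le C\tau^2\sum_a2^a\|V^a\|_1\le C\tau^2\sum_Q\ell(Q)\|V_Q\|_1 .$$

Call $s$ *central* for $Q$ if $s-j$ and $i-s+1$ lie in $[\ell(Q)/4,\,4\ell(Q)]$ for all $(i,j)\in Q$. Every tile has at least $\ell(Q)/2$ central values, because for $\ell(Q)\ge2$ at least $\ell(Q)$ cells lie between its two intervals.

For fixed $s$, a row or column cell meets at most $15$ tiles for which $s$ is central: there are at most five possible levels, with three tiles each. By Cauchy–Schwarz, the sum of $|u_{J'}||v_J|$ over these tiles is at most $15|u||v|$ for any vectors $u,v$. Applied to the singular value decomposition of $V^{[s]}$, this gives
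$$\sum_{Q:\ s\text{ central}}\|V_Q\|_1\le15\|V^{[s]}\|_1 .$$
Summing over $s$ and using (2) yields $\sum_Q\ell(Q)\|V_Q\|_1\le30\operatorname{mem}(A)$. $\square$

We need two operations on arrays. The first, $\operatorname{Soft}_\tau$, replaces each singular value $\sigma$ of each tile $Q$ by $(\sigma-\tau\sqrt{\ell(Q)})_+$.

The second, $\operatorname{Prune}_\lambda$, adapts the Frequent Directions sketch of Liberty (2013). Given an array $B$ and $\lambda>0$, start from an empty matrix $U_0$. For $s=1,\dots,M-1$, let $\sigma_k$ and $z_k$ be the singular values and right singular vectors of $W_s=B^{[s]}\operatorname{diag}(U_{s-1},I)$, and set
$$U_s=\operatorname{diag}(U_{s-1},I)\,\Big[\sqrt{1-\lambda/\sigma_k^2}\;z_k\Big]_{k:\ \sigma_k^2>\lambda}.$$
The $s$-th block row of $\operatorname{Prune}_\lambda(B)$ is obtained by projecting the rows of $B_s$ orthogonally onto the range of $U_s$.

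**Theorem 2** *Let $A=\operatorname{Prune}_\lambda(B)$. For every array $A^\circ$,*
$$\|B-A\|^2+\lambda\operatorname{mem}(A)\le2\big(\|B-A^\circ\|^2+\lambda\operatorname{mem}(A^\circ)\big).$$

*Proof of Theorem 2.* Put
$$S_s=B^{[s]}U_sU_s^\top B^{[s]\top}=(W_sW_s^\top-\lambda I)_+,\qquad D_s=W_sW_s^\top-S_s .$$
Then $0\preceq D_s\preceq\lambda I$ and $\operatorname{Tr}D_s\ge\lambda\operatorname{rank}U_s$. Let $S_s^-$ be $S_s$ without the rows and columns of cell $s$. Let $e_s=\|B_sU_s\|^2$ be the trace removed in this way, with $S_0=0$ and $e_0=0$. If $y_s$ is the block column $s-1$ of $B$, then
$$S_s+D_s=S_{s-1}^-+y_sy_s^\top.\tag{3}$$
Summing traces gives $\|B\|^2=\sum e_s+\delta$, where $\delta=\sum\operatorname{Tr}D_s$.

Each $U_s$ is a contraction, so $\|A_s\|^2\ge e_s$ and $\|B-A\|^2\le\delta$. For $i\ge s$, the range of $U_i$, restricted to the cells $j<s$, lies in the range of $U_s$. Hence $\lambda\operatorname{mem}(A)\le\delta$.

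It remains to bound $\delta$. Let $\Pi_s$ project onto the column space of $A^{\circ[s]}$, with $\Pi_0=0$. Then $\Pi_{s-1}\preceq\operatorname{diag}(I,\Pi_s)$, and (3) gives
$$\|\Pi_sy_s\|^2\le\operatorname{Tr}(\Pi_sS_s)-\operatorname{Tr}(\Pi_{s-1}S_{s-1})+e_{s-1}+\lambda\operatorname{rank}\Pi_s .$$
The left sides sum to at least $\|B\|^2-\|B-A^\circ\|^2$. The right sides sum to at most $\sum e_s+\lambda\operatorname{mem}(A^\circ)$. Thus $\delta\le\|B-A^\circ\|^2+\lambda\operatorname{mem}(A^\circ)$. $\square$

### 3.3 From curves to arrays

The forecaster uses three constants $\epsilon,c_1,C_1$, fixed in Section 4.3, and the values
$$M=\lfloor c_1\nu\rfloor,\qquad\tau=C_1/\sqrt\nu,\qquad\lambda=\tau^2/\epsilon^2 .$$
If $M<2$, it returns zero. Otherwise, the origins are split into *stretches* of $MH$ consecutive values, which are treated separately.

Shift time so that a stretch consists of the origins $0\le T<MH$. Origin $T$ belongs to cell $i=\lfloor T/H\rfloor$. Only the variables at times $1,\dots,(M+1)H$ are used. Origins and times outside their original ranges are omitted.

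**Step 1: Pilot geometry.** Compute the second-moment matrix of these variables on the first half of the sample, and return zero if it is singular. Identify each linear functional of the variables with a vector, in coordinates where this matrix is the identity. In these coordinates, let $\Sigma$ be the true covariance and $\hat\Sigma$ the second-moment matrix of the second half.

Let $\mathcal P_T$ and $\mathcal F_T$ be the spaces of functionals of times $\le T$ and $>T$. Let $P_T$ and $N_i$ be the Euclidean projections onto $\mathcal P_T$ and $\mathcal F_{iH}^\perp$. The $N_i$ increase with $i$. Take the range of $N_{j+1}-N_j$ as column cell $j$. Any family $w=(w_{T,h})$ of functionals then defines an array $Nw$, with rows $N_iw_{T,h}$.

**Step 2: Poorly conditioned directions.** For $T$ in cell $i$, let $O_T$ project onto the span of the eigenvectors of $P_TN_iP_T$ in $\mathcal P_T$ with eigenvalue below $1/2$. Let $\Xi_T$ be the pseudo-inverse of $N_i(P_T-O_T)$. Then
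$$\|\Xi_T\|_{op}\le\sqrt2,\qquad v=O_Tv+\Xi_TN_iv\quad\text{for all }v\in\mathcal P_T.\tag{4}$$

**Step 3: Iteration.** Let $y_{T,h}$ be the functional $Y(T+h)/\omega_T$, where $\omega_T>0$ is chosen so that $\sum_h|y_{T,h}-P_Ty_{T,h}|^2=1/H$. Start from $v_{T,h}=P_Ty_{T,h}$ and $A=0$. Repeat $\lceil\log_2n\rceil$ times:
$$\begin{aligned}
w_{T,h}&=v_{T,h}+P_T\hat\Sigma(y_{T,h}-v_{T,h}),\\
B&=A+\operatorname{Soft}_\tau(Nw-A),\\
A&\leftarrow\operatorname{Prune}_\lambda(B),\\
v_{T,h}&\leftarrow O_Tw_{T,h}+\Xi_TA_{T,h}.
\end{aligned}\tag{5}$$
The forecast $\hat Y_T(h)$ is the functional $\omega_Tv_{T,h}\in\mathcal P_T$ evaluated on the new curve.

The procedure uses polynomially many matrix products and singular value decompositions, and its cost is linear in $m$. Alternating gradient steps with approximate projections is familiar from model-based compressive sensing (Hegde et al. 2015).

## 4 Theoretical convergence analysis

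### 4.1 Assumptions

Fix $\kappa\ge1$ and a sequence $1>\rho_1\ge\rho_2\ge\dots\ge0$.

**Assumption 1** For all $u$, $E[\exp(u^\top Z)]\le\exp(\kappa^2V[u^\top Z]/2)$, where $V[\cdot]$ is the variance.

**Assumption 2** For all $k$ and $T$, $\rho_k(T)\le\rho_k$.

**Assumption 3** The grid satisfies $m\ge5H+4n/(p+1)$.

Gaussian curves satisfy Assumption 1 with $\kappa=1$. Assumption 3 describes the regime in which one realization contains more values than there are realizations. Put $\iota_k=-\log(1-\rho_k^2)$ and
$$\Psi(\nu)=\min_{K\ge0}\Big\{\iota_{K+1}+\frac1\nu\sum_{k=1}^K(1+\iota_k)\Big\}.$$

### 4.2 Convergence rate

**Theorem 3** *Under Assumption 3, there are an absolute constant $c>0$ and a constant $C$ depending only on $\kappa$ such that*
$$c\min\{1,\Psi(\nu)\}\le\inf\sup\operatorname{Reg}\le C\min\{1,\Psi(\nu)\}.\tag{6}$$
*The infimum is over all forecasters. The supremum is over the laws of Section 2.1 that satisfy Assumptions 1 and 2, and the lower bound already holds for Gaussian laws. Moreover, the forecaster of Section 3.3, which does not depend on $(\rho_k)$, satisfies*
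$$\sup\operatorname{Reg}\le C\big(\Psi(\nu)+1/\nu\big).\tag{7}$$

***Interpretation of the convergence rate***

Discarding all predictive components after the $K$-th costs $\iota_{K+1}$, and no sum over the discarded components appears. Each retained component costs $(1+\iota_k)/\nu$, even though its shape must be learned at every origin. The covariates and the horizon act only through the effective sample size $\nu=n/((p+1)H)$.

As $\nu\to\infty$, $\Psi(\nu)$ tends to $\lim_k\iota_k$. Thus *forecasting can be learned uniformly over the class and over the length of the curves if and only if $\rho_k\to0$.* The mutual information between past and future may be unbounded. For a fixed sequence and large $\nu$, (6) gives the following orders.

| Canonical correlations | Minimax regret |
|---|---|
| $\rho_K>0=\rho_{K+1}$ | $\big(K+\sum_k\iota_k\big)/\nu$ |
| $\rho_k\asymp e^{-ak}$, $a>0$ | $(\log\nu)/\nu$ |
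| $\rho_k\asymp k^{-a}$, $a>0$ | $\nu^{-2a/(2a+1)}$ |

***Impact of $T$***

Averaging over origins cannot be avoided. At any prescribed origin with $(p+1)T\ge2n$, the worst-case loss is at least $c\min\{1,\iota_1\}$, as shown at the end of Section 4.4. A long past can therefore be costly at a given origin. By (7), no single law makes it costly at many origins when $\Psi(\nu)+1/\nu$ is small.

### 4.3 Proof of Theorem 3: upper bound

It suffices to prove (7). Indeed, the regret never exceeds $1$, and $\Psi(\nu)\ge1/\nu$ if $\iota_1\ge1/\nu$. If $\iota_1<1/\nu$, the zero forecast has regret at most $\rho_1^2\le\iota_1=\Psi(\nu)$.

Fix $K$ attaining $\Psi(\nu)$. We may assume $M\ge2$ and $\rho_{K+1}\le1/2$, since (7) is otherwise trivial. We work in one stretch. Let $\mathcal R_T^\circ$ be the risk of the best linear forecast that uses only the times $1,\dots,T$ of the stretch. The first lemma refines the chain-rule argument of Sharan et al. (2018).

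**Lemma 1** $\displaystyle\sum_T\log(\mathcal R_T^\circ/\mathcal R_T^*)\le MH\,\iota_{K+1}+H\sum_{k\le K}\iota_k$.

*Proof of Lemma 1.* Only covariances are involved, so we may take $Z$ Gaussian. Let $F$ contain the variables of the stretch and $L$ all earlier ones. Let $L'$ be the first $K$ canonical variates of $L$ with respect to $F$. Then $V[F|L']\preceq e^{\iota_{K+1}}V[F|L]$. Schur complements are monotone, so this inequality persists after conditioning on $Z(1),\dots,Z(T)$.

Let $\Omega_T$ be the covariance of $Z(T+1),\dots,Z(T+H)$ given $Z(1),\dots,Z(T)$. Let $\Omega_T'\preceq\Omega_T$ be the same covariance given $L'$ as well. Then $\Omega_T\preceq(\det\Omega_T/\det\Omega_T')\,\Omega_T'$. Taking traces over the coordinates of $Y$ gives
$$\log\frac{\mathcal R_T^\circ}{\mathcal R_T^*}\le\iota_{K+1}+\log\frac{\det\Omega_T}{\det\Omega_T'}=\iota_{K+1}+\sum_{t=T+1}^{T+H}\gamma_t .$$
Here $\gamma_t\ge0$ is twice the mutual information between $L'$ and $Z(t)$ given $Z(1),\dots,Z(t-1)$. By the chain rule, $\sum_t\gamma_t\le\sum_{k\le K}\iota_k$. Each $\gamma_t$ occurs for at most $H$ origins. $\square$

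We use a standard bound (Vershynin 2018, Sections 4.6–4.7). For an isotropic vector in $\mathbb R^q$ satisfying Assumption 1, and $x\ge0$, the second-moment matrix of $n'$ independent copies is within
$$C\kappa^2\Big(\sqrt{(q+x)/n'}+(q+x)/n'\Big)\tag{8}$$
of the identity in operator norm, with probability at least $1-2e^{-x}$.

Let $\epsilon\le1/10$. A stretch has at most $2c_1n$ variables. For $c_1\le1/2$ small enough in terms of $\kappa$ and $\epsilon$, (8) shows that the events
$$\|\Sigma-I\|_{op}\le\epsilon,\qquad\|\hat\Sigma-\Sigma\|_{op}\le\epsilon\tag{9}$$
both hold outside a set of probability at most $C/n$. That set contributes at most $C/\nu$ to the regret. From now on, we condition on a first half-sample for which the first event holds.

Let $v^*_{T,h}$ be the $\Sigma$-orthogonal projection of $y_{T,h}$ onto $\mathcal P_T$, and put $r_{T,h}=y_{T,h}-v^*_{T,h}$. Families of vectors are viewed as matrices with these rows. By the choice of $\omega_T$, the sum $\sum_h|r_{T,h}|_\Sigma^2$ lies between $(1-\epsilon)/H$ and $(1+\epsilon)/H$. Hence
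$$\sum_h|r_{T,h}|^2\le\frac2H,\qquad\sum_T\frac{\mathcal R_T-\mathcal R_T^\circ}{\mathcal R_T^\circ}\le2H\|v-v^*\|^2.\tag{10}$$

The rows of $r$ in cell $i$ lie in $\mathcal P_{(i+2)H}$ and are $\Sigma$-orthogonal to $\mathcal P_{iH}$. Rows in nonadjacent cells are therefore $\Sigma$-orthogonal, which gives $\|r\|_{op}\le2$. Moreover, the rows of $\ell$ consecutive cells span at most $2\ell b$ dimensions.

Since $N_iy_{T,h}=0$, the array to be estimated is $A^*=Nv^*=-Nr$. The next proof uses nested positive subspaces, as in the approach of Ball and Helton (1983) to Hankel-norm approximation. Dewilde and van der Veen (1998) develop the time-varying version of that theory.

**Lemma 2** *For every $T$, $\operatorname{rank}O_T\le K+b$. There is an array $A^\circ$ with*
$$\operatorname{mem}(A^\circ)\le KM,\qquad\|A^*-A^\circ\|^2\le2M(\rho_{K+1}^2+1/\nu).$$

*Proof of Lemma 2.* Restriction to a stretch does not increase canonical correlations. If $\operatorname{rank}O_T>K+b$, the range of $O_T$ meets $\mathcal P_{iH}$ in more than $K$ dimensions. A nonzero $v$ in this intersection satisfies $\operatorname{dist}(v,\mathcal F_{iH})^2\le|v|^2/2$, hence $\operatorname{dist}_\Sigma(v,\mathcal F_{iH})^2<\frac34|v|_\Sigma^2$. This contradicts $\rho_{K+1}\le1/2$.

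In this paragraph and the next, all geometry refers to $\Sigma$. Put $\rho^2=\rho_{K+1}^2+1/\nu$, and consider on $\mathcal F_{iH}^\perp$ the quadratic form
$$f_i(x)=\rho^2|x|^2-\operatorname{dist}(x,\mathcal P_{iH})^2 .$$
Let $(u_k,u_k')$ be the canonical pairs of $(\mathcal P_{iH},\mathcal F_{iH})$, with correlations $\varrho_k$, taking $\varrho_k=0$ for unpaired $u_k$. The vectors $u_k-\varrho_ku_k'$ form an orthogonal basis of $\mathcal F_{iH}^\perp$. Their projections onto $\mathcal P_{iH}$ are $(1-\varrho_k^2)u_k$. Thus $f_i$ is positive definite on the span of those with $k>K$.

Both $\mathcal F_{iH}^\perp$ and $f_i$ increase with $i$. By Sylvester's law of inertia, every positive definite subspace extends to one of maximal dimension. We can therefore choose increasing subspaces $\mathcal D_i\subset\mathcal F_{iH}^\perp$, of codimension at most $K$, on which $f_i$ is positive definite. The spaces $\mathcal H_i=\mathcal D_i^\perp$ decrease, and contain $\mathcal F_{iH}$ with codimension at most $K$. For $T$ in cell $i$ and $x\in\mathcal D_i$,
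$$|\langle r_{T,h},x\rangle|\le|r_{T,h}|\operatorname{dist}(x,\mathcal P_{iH})\le\rho|r_{T,h}||x| .$$
The projection $\tilde r_{T,h}$ of $r_{T,h}$ onto $\mathcal H_i$ is thus within $\rho|r_{T,h}|$ of it.

Set $A^\circ=-N\tilde r$. The rows of $A^{\circ[s]}$ lie in $N_s\mathcal H_s$, which has dimension at most $K$. Returning to the Euclidean norm, $\|A^*-A^\circ\|^2\le\|r-\tilde r\|^2\le2M\rho^2$. $\square$

Put $\Delta=\hat\Sigma-\Sigma$, and let $G$ be the array with rows $N_iP_T\Delta r_{T,h}$.

**Lemma 3** *If $C_1$ is large enough in terms of $\kappa$, then*
$$E\|\operatorname{Soft}_\tau(G)\|^2\le\frac{CM}{\nu},\qquad E\sum_{T,h}|O_T\Delta r_{T,h}|^2\le\frac{CM(K+1)}{\nu}.$$

*Proof of Lemma 3.* For fixed vectors, Assumption 1 gives $E[(u^\top\Delta u')^2]\le C|u|^2|u'|^2/n$. The second claim follows from Lemma 2 and (10).

Fix a tile $Q=J'\times J$ of side $\ell$, and let $s$ be the first cell of $J'$. For $T$ in cell $i\in J'$, write
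$$P_T=P_{sH}+(P_{iH}-P_{sH})+(P_T-P_{iH}).$$
Let $\|\Delta\|_{\mathcal L}$ be the operator norm of the compression of $\Delta$ to a subspace $\mathcal L$. We bound the three resulting parts of $G_Q$ in operator norm.

* The first part is at most $2\|\Delta\|_{\mathcal L}$. Here $\mathcal L$ is spanned by the rows of $r$ in $J'$ and the image under $P_{sH}$ of the column cells $J$, so $\dim\mathcal L\le3\ell b$.
* For the second part, decompose $[s,i)$ into dyadic intervals. Each pair of sibling intervals $(I_-,I_+)$ of length $\ell'<\ell$ in $J'$ contributes a block $r_{I_+}\Delta P_{I_-}$, where $P_{I_-}$ is the increment of $i\mapsto P_{iH}$ over $I_-$. For fixed $\ell'$, these blocks have disjoint rows and mutually orthogonal right factors. Their joint norm is at most $2\max\|\Delta\|_{\mathcal L}$, over subspaces of dimension at most $3\ell'b$.
* In the third part, the rows of cell $i$ lie in the range of $P_{(i+1)H}-P_{iH}$, before projection onto the columns of $Q$. These ranges are orthogonal. By (10), the norm is at most $2\max\|\Delta\|_{\mathcal L}$, over subspaces of dimension at most $3b$.

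At most $2\ell$ subspaces occur, and none depends on the second half-sample. Assign them the lengths $\ell$, $\ell'$ and $1$, respectively. To a subspace of length $\ell'$, apply (8) with $x=ub\sqrt{\ell\ell'}$ and $u\ge1$. Since $b\ell\le n$, this gives
$$\|\Delta\|_{\mathcal L}\le Cu(\ell\ell')^{1/4}/\sqrt\nu .$$
The sum of $(\ell\ell')^{1/4}$ over dyadic $\ell'\le\ell$ is at most $C\sqrt\ell$. Hence, for $C_1$ large enough,
$$\Pr\big(\|G_Q\|_{op}>u\tau\sqrt\ell\big)\le4\ell e^{-ub\sqrt\ell}.$$
Since $G_Q$ has rank at most $\ell b$, integration yields
$$E\|\operatorname{Soft}_\tau(G)_Q\|^2\le8\tau^2b\ell^3e^{-b\sqrt\ell}\le C\tau^2 .$$
Summing over the at most $12M$ tiles proves the first claim. $\square$

Define the error of an iterate, and the level that it should reach, by
$$\mathcal E=\|v-v^*\|^2+\|A-A^\circ\|^2+\lambda\operatorname{mem}(A),$$
$$\mathcal B=\|A^*-A^\circ\|^2+\lambda\operatorname{mem}(A^\circ)+\|\operatorname{Soft}_\tau(G)\|^2+\sum_{T,h}|O_T\Delta r_{T,h}|^2 .$$

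**Lemma 4** *On the events (9), one pass of (5) gives $\mathcal E_{\rm new}\le C_0\epsilon\,\mathcal E+C_0\mathcal B$, where $C_0$ is an absolute constant.*

*Proof of Lemma 4.* All constants in this proof are absolute. Since $P_T\Sigma r_{T,h}=0$,
$$w_{T,h}-v^*_{T,h}=P_T(I-\hat\Sigma)(v_{T,h}-v^*_{T,h})+P_T\Delta r_{T,h}.\tag{11}$$
The array $G'=G-\operatorname{Soft}_\tau(G)$ is $\tau$-small. By (11),
$$Nw=A^\circ+G'+F,\qquad\|F\|\le2\epsilon\sqrt{\mathcal E}+2\sqrt{\mathcal B}.$$

Put $D=A^\circ-A$ and $S=\operatorname{Soft}_\tau(D+G')$. The map $I-\operatorname{Soft}_\tau$ is the Euclidean projection onto the convex set of $\tau$-small arrays. Hence $\operatorname{Soft}_\tau$ is $1$-Lipschitz, $S-D$ is $2\tau$-small, and the projection inequality tested at $G'$ gives $\langle S,S-D\rangle\le0$. By Theorem 1,
$$\|S-D\|^2\le-\langle D,S-D\rangle\le C\tau\sqrt{\operatorname{mem}(A)+\operatorname{mem}(A^\circ)}\,\|D\|\le C\epsilon(\mathcal E+\mathcal B),$$
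where we used $\tau=\epsilon\sqrt\lambda$. Since $\|B-A^\circ\|\le\|S-D\|+\|F\|$, we obtain
$$\|B-A^\circ\|^2\le C\epsilon\mathcal E+C\mathcal B .$$

By Theorem 2, a bound of the same form holds for $\|A_{\rm new}-A^\circ\|^2+\lambda\operatorname{mem}(A_{\rm new})$. Finally, (4) gives, row by row,
$$v_{\rm new}-v^*=O_T(w-v^*)+\Xi_T(A_{\rm new}-A^*).$$
By (11), the squared norm of this family also obeys such a bound. $\square$

We now finish the proof of (7). Fix $\epsilon=\min\{1/10,1/(2C_0)\}$. Initially $v_{T,h}-v^*_{T,h}=P_Tr_{T,h}$ and $A=0$, so $\mathcal E\le CM+2\mathcal B$. By Lemma 4, the final iterate satisfies $\mathcal E\le CM/n+C\mathcal B$ on (9). Lemmas 2 and 3 give
$$E[\mathcal B]\le CM\big(\iota_{K+1}+(K+1)/\nu\big).$$
Moreover,
$$1-\frac{\mathcal R_T^*}{\mathcal R_T}\le\log\frac{\mathcal R_T^\circ}{\mathcal R_T^*}+\frac{\mathcal R_T-\mathcal R_T^\circ}{\mathcal R_T^\circ}.$$
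By Lemma 1, (10) and $1/M\le C/\nu$, the expected losses of one stretch sum to at most $CMH(\Psi(\nu)+1/\nu)$. By Assumption 3, there are at most $2m/(MH)$ stretches, and $m-H\ge4m/5$. This proves (7). $\square$

### 4.4 Proof of Theorem 3: lower bound

**Construction.** Fix an integer $1\le R\le2\lceil\nu\rceil$ and put $q=Rb$. Cut $[1:m-H]$ into as many independent *episodes* of $2R$ cells of $H$ times as possible. By Assumption 3, there are at least $(m-H)/(4RH)$ episodes. All measurements are independent $\mathcal N(0,1/H)$, except for the *peaks* defined next.

Let $x\sim\mathcal N(0,I_q)$ be the rescaled measurements of the first $R$ cells of an episode. Put
$$\mu_k=\theta_k\,g_k^\top x,\qquad\theta_k^2=\frac{e^{\iota_k}-1}{800q},$$
where the $g_k$ are the rows of an $R\times q$ matrix $\Gamma$. Indices with $\iota_k=0$ are ignored.

Each of the last $R$ cells may end with a peak $Y=\alpha\mu_k+\xi$, where $\xi$ is a fresh standard Gaussian. Index $k$ receives $J_k$ peaks, with successive gains $\alpha=2^{1-J_k},\dots,1/2,1$, and $\sum_kJ_k\le R$.

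The vector of peaks is $\Lambda x$ plus white noise, and $\sigma_k(\Lambda)^2\le\frac43\theta_k^2\|\Gamma\|_{op}^2$. At any origin, subtract from the future peaks the contribution of the unobserved part of $x$. This shows that $\rho_k(T)^2/(1-\rho_k(T)^2)$ is the $k$-th squared singular value of a submatrix of $\Lambda$. Assumption 2 therefore holds if $\|\Gamma\|_{op}\le20\sqrt q$.

As a prior, take the matrices $\Gamma$ of the episodes independent and standard Gaussian, each conditioned on this event. The event has probability at least $0.9$, since $E\|\Gamma\|_{op}\le2\sqrt q$.

**Lemma 5** *Consider a peak with index $k$ and gain $\alpha$. At each of the $H$ origins preceding it, the Bayes loss is at least $c\min\{1,\alpha^2(e^{\iota_k}-1),\alpha^2R/\nu\}$. If $R\ge2\nu$, the last term of the minimum can be omitted.*

*Proof of Lemma 5.* The horizon contains exactly one peak, so $\mathcal R_T^*\le2$. Let $\eta$ be the forecast of the peak minus $\alpha\mu_k$. The best linear forecast is here the conditional mean. By concavity of $z\mapsto z/(2+z)$, the expected loss is at least $E[\eta^2/(2+\eta^2)]$. We may remove the conditioning on $\Gamma$ in this episode, provided that we count the loss only when $\|\Gamma\|_{op}\le20\sqrt q$.

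Let $\mathbf X$ be the $n\times q$ matrix of training values of $x$. Given the sample and the new $x$, the $\mu_k$ are independent Gaussians, and the variance of $\mu_k$ is
$$s^2\ge x^\top(\theta_k^{-2}I+2\mathbf X^\top\mathbf X)^{-1}x .$$
The squared gains of its earlier peaks sum to at most $\alpha^2/3$. The posterior variance of $\alpha\mu_k$ at the origin is therefore at least $\frac12\min\{1,\alpha^2s^2\}$.

By Jensen's inequality,
$$s^2\ge\frac{|x|^2}{\theta_k^{-2}+2|\mathbf Xx|^2/|x|^2},$$
and $|\mathbf Xx|^2/|x|^2\sim\chi_n^2$. We have $\Pr(\chi_j^2\ge j/100)\ge0.8$ for all $j$, and $\Pr(\chi_n^2\le10n)\ge0.9$. Thus $s^2\ge c\min\{e^{\iota_k}-1,R/\nu\}$ with probability at least $0.7$.

If $R\ge2\nu$, then $q\ge2n$. Projecting $x$ onto $\ker\mathbf X$ gives $s^2\ge\theta_k^2\chi^2_{q-n}$, which is at least $c(e^{\iota_k}-1)$ with probability at least $0.8$.

Any forecast misses $\alpha\mu_k$ by at least a tenth of the posterior standard deviation with probability at least $0.9$. All the required events hold together with probability at least $1/2$. $\square$

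The minimax regret is at least $1/(4R)$ times the sum of these bounds over the peaks of one episode. Put $K_1=\lceil\nu\rceil$. We make two choices.

First, take $J_k=1$ for all $k\le R$. This gives
$$\inf\sup\operatorname{Reg}\ge c\min\{1,\iota_R,R/\nu\},\qquad1\le R\le K_1.\tag{12}$$

Second, take $R=2K_1$, and allot $J_k=\lceil\iota_k/2\rceil$ peaks to $k=1,\dots,K_1$ for as long as cells remain. If $0<\iota_k\le2$, the single peak has loss at least $c\iota_k$. If $\iota_k>2$, every peak has loss at least $c$, because
$$\alpha^2(e^{\iota_k}-1)\ge2^{-\iota_k}(e^{\iota_k}-1)\ge1 .$$
If the cells run out, at least half of them carry peaks of the second kind. In all cases,
$$\inf\sup\operatorname{Reg}\ge c\min\Big\{1,\frac1{K_1}\sum_{k\le K_1}\iota_k\Big\}.\tag{13}$$

Let $K$ be the number of $k\le K_1$ with $\iota_k\ge k/\nu$. If $K=K_1$, then (12) gives a constant lower bound. Otherwise, (12) with $R=K+1$ gives $c\min\{1,\iota_{K+1}\}$. If in addition $K\ge1$, then (12) with $R=K$ gives $cK/\nu$. In that case $K_1\le2\nu$, so (13) gives $c\min\{1,\nu^{-1}\sum_{k\le K}\iota_k\}$. Averaging these bounds proves the left side of (6). $\square$

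For a prescribed origin with $(p+1)T\ge2n$, let $x$ consist of all measurements up to $T$, and place one peak with $k=\alpha=1$ at time $T+1$. The case $q\ge2n$ in the proof of Lemma 5 gives the loss $c\min\{1,\iota_1\}$ announced in Section 4.2.

## 5 Hyperparameter selection

The forecaster requires no choice of bases or of their sizes. The constant $\epsilon$ is absolute, and $c_1$ and $C_1$ depend only on an upper bound for $\kappa$. The integer $K$ occurs only in the analysis, since pruning selects the memory from the data. We have not optimized the constants, and an implementation would need to calibrate them.

An unknown mean can also be handled. Estimate it on one third of the sample, and train on the normalized differences of pairs of the remaining curves. Centering by the estimated mean multiplies the risk, on average, by $1+O(1/n)$. Hence (7) still holds, relative to the best affine forecast.

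## 6 Application to noisy signals of finite order

Suppose that, after rescaling each series, $Z=S+\varepsilon$. The noise $\varepsilon$ has identity covariance and is uncorrelated with $S$, and each coordinate of $S$ has variance at most $\mathrm{SNR}$. Suppose also that the covariance between the past and the future of $S$ has rank at most $K\ge1$ at every origin.

This covers signals spanned by $K$ unknown functions. It also covers every time-varying linear state-space model of dimension $K$ that obeys the variance bound.

**Corollary 1** *In this setting, under Assumptions 1 and 3, the forecaster of Section 3.3 satisfies*
$$\operatorname{Reg}\le C\,\frac{K(p+1)H}{n}\log(e+n\,\mathrm{SNR}),$$
*where $C$ depends only on $\kappa$.*

*Proof of Corollary 1.* Section 4.3 uses Assumption 2 only for future vectors $F$ contained in one stretch, which have at most $n$ coordinates. For these, $V[F]\preceq(1+n\,\mathrm{SNR})I$, and the residual covariance after regression on the past is at least $I$. We may therefore take $\iota_k=\log(1+n\,\mathrm{SNR})$ for $k\le K$, and $\iota_k=0$ otherwise. $\square$

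## 7 Conclusion

For long sub-Gaussian curves on a common grid, we determined the minimax cost of learning the best linear forecast, averaged over origins, under any bound on the canonical correlations between past and future. This cost depends on $n$, $p$ and $H$ only through $n/((p+1)H)$. It does not grow with the length of the past, and it is attained in polynomial time.

Several questions remain. Our least favorable curves are rough, so smoothness may improve the dependence on the number $H$ of measurements. Curve-specific grids and heavy tails are not covered. The upper bound uses the training sample only through local bounds on its covariance, which suggests an extension to dependent realizations.

## References

Akaike, H.: Markovian representation of stochastic processes by canonical variables. SIAM Journal on Control **13**, 162–173 (1975)

Amsel, N., Chen, T., Duman Keles, F., Halikias, D., Musco, C., Musco, C., Persson, D.: Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937 (2025)

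Armstrong, R., Damle, A., Otto, S.E.: Estimating hierarchically rank structured covariance matrices. arXiv:2609.09944 (2026)

Ball, J.A., Helton, J.W.: A Beurling–Lax theorem for the Lie group U(m,n) which contains most classical interpolation theory. Journal of Operator Theory **9**, 107–142 (1983)

Dewilde, P., van der Veen, A.-J.: Time-Varying Systems and Computations. Kluwer, Boston (1998)

Goldberg, Y., Ritov, Y., Mandelbaum, A.: Predicting the continuation of a function with applications to call center data. Journal of Statistical Planning and Inference **147**, 53–65 (2014)

Greengard, L., Rokhlin, V.: A fast algorithm for particle simulations. Journal of Computational Physics **73**, 325–348 (1987)

Hegde, C., Indyk, P., Schmidt, L.: Approximation algorithms for model-based compressive sensing. IEEE Transactions on Information Theory **61**, 5129–5147 (2015)

Kneip, A., Liebl, D.: On the optimal reconstruction of partially observed functional data. Annals of Statistics **48**, 1692–1717 (2020)

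Kraus, D.: Components and completion of partially observed functional data. Journal of the Royal Statistical Society B **77**, 777–801 (2015)

Liberty, E.: Simple and deterministic matrix sketching. In: Proceedings of KDD, pp. 581–588 (2013)

Liu, Y., Ren, Z.: Minimax estimation of large precision matrices with bandable Cholesky factor. Annals of Statistics **48**, 2428–2454 (2020)

Mas, A., Roche, A.: Minimax prediction in the functional autoregressive model. arXiv:2607.04823 (2026)

Naepels, U., Panaretos, V.M.: Inference for functional data under Markov constraints. arXiv:2604.18229 (2026)

Pekarskii, A.A.: Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation. Mathematics of the USSR-Sbornik **52**, 557–574 (1985)

Peller, V.V.: Hankel Operators and Their Applications. Springer, New York (2003)

Sezgin, S., Jacques, J., Mokrani, K., Allio, S.: FunCast: a forecasting model for functional data using covariates. Manuscript

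Sharan, V., Kakade, S., Liang, P., Valiant, G.: Prediction with a short memory. In: Proceedings of STOC (2018)

Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)

Verzelen, N.: Adaptive estimation of covariance matrices via Cholesky decomposition. Electronic Journal of Statistics **4**, 1113–1150 (2010)
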